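\documentclass[pre,onecolumn,notitlepage,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}

\newcommand{\eM}{\mbox{$\epsilon$-machine}}
\newcommand{\eMs}{\mbox{$\epsilon$-machines}}
\newcommand{\Abet}{\mathcal{A}}
\newcommand{\synk}{\mathrm{SINK}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Occam's Quantum Razor, Honed:\\
Exact Minimal Memory for Pairwise-Merging Processes\\
and a Proof of the Norm Compression Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The q-machine stores the causal state of a classical process in a quantum
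memory, at a cost known in closed form. We ask for the least possible cost. For
every finite \eM\ in which no word merges three causal states, we show that the
minimal memory entropy over all quantum models is attained by the q-machine with
the sign of each merger reversed. In this class the unmodified q-machine is
optimal exactly when the merging pairs form a bipartite graph. If, in addition,
each component of a multigraph recording the mergers has two states or at most
one cycle, the same value is the optimal rate for approximate collective codes
without shared randomness or entanglement, with an exponential strong converse.
This covers every process with two causal states. The converse rests on two
matrix inequalities proved here: Audenaert's norm compression conjecture for
$2\times N$ block matrices, for all Schatten exponents $p\geq1$, and a signed
version for single-cycle block patterns, for $1\leq p\leq4$. The first also gives
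the optimal unassisted visible compression rate of any two finite-dimensional
mixed states.
\end{abstract}

\maketitle

\section{Introduction}

How much must one remember about a process' past in order to continue it
faithfully? Computational mechanics answers this for classical predictors. The
smallest is the \eM, and its memory is the statistical complexity $C_\mu$
\cite{Crut89,Shal01}. A quantum memory can be smaller, since causal states with
similar futures may be stored in nonorthogonal vectors \cite{Gu12,Maho16}.
Riechers, Mahoney, Aghamohammadi, and Crutchfield \cite{Riec16} made the standard
construction, the q-machine, fully calculable. They traced its overlaps to
mergers of state paths, organized these in the quantum pairwise-merger machine
(QPMM), and obtained the limiting cost $C_q(\infty)$ in closed form.

That formula gives the cost of one encoding. When is it the least that quantum
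mechanics allows, and what replaces it when it is not? The q-machine has the
largest admissible overlaps, but larger overlaps need not mean lower entropy
\cite{Jozs00}. Its optimality has been shown for particular processes
\cite{Suen17,Thom18}, while for others, added phases reduce the memory
\cite{Liu19,Loom19}.

There is a second difficulty. An entropy becomes a communication cost only when
Alice synchronizes many copies of the process with Bob. She may then encode the
copies jointly and accept a small error. This is visible compression of mixed
states \cite{Horo00,Barn01}, whose optimal rate is the regularized entanglement
of purification \cite{Terh02,Haya06}. Entanglement of purification is not
additive in general \cite{Kroh26,Bagh26}, so a one-copy solution does not settle
the rate. For two signal states, Negari and Baghali Khanian \cite{Nega26} solved
the one-copy problem. For a pair of classical bits they proved additivity at
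R\'enyi orders $\alpha\geq2$, conjectured it at the von Neumann point, and
observed that it would follow from a matrix inequality conjectured by Audenaert
\cite{Aude08}.

We solve the one-copy problem for every finite \eM\ that is \emph{pairwise},
meaning that no word merges three states. The answer comes from the QPMM after
one change: every edge into its sink receives a minus sign
(Thm.~\ref{thm:memory}). The number of states and the cryptic order are
unrestricted, and the competing models may be mixed, nonunifilar, or infinite
dimensional. We then prove Audenaert's conjecture for all $p\geq1$, along with a
signed inequality for block patterns with one cycle and $1\leq p\leq4$
(Thm.~\ref{thm:compression}). These show that collective, approximate coding
gains nothing for a pairwise \eM\ whose merger multigraph has, in each component,
two states or at most one cycle (Thm.~\ref{thm:rate}). They also determine the
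unassisted visible compression rate of any two finite-dimensional mixed states
and prove the conjecture of Ref.~\cite{Nega26} (Cors.~\ref{cor:visible}
and~\ref{cor:eop}).

The next section sets out the models and codes that compete with the q-machine.
We then construct the sign-reversed q-machine and prove that it is minimal.
After stating the matrix inequalities, we apply them to collective codes and
close with what remains open. The appendices contain the longer proofs and
several examples.

\section{Models of a Process}

Entropies are in bits. We write $S(\rho)=-\tr\rho\log\rho$,
$S_\alpha(\rho)=(1-\alpha)^{-1}\log\tr\rho^\alpha$, and $H_2$ for the binary
entropy. The Schatten norm is $\|T\|_p=(\tr(TT^\dagger)^{p/2})^{1/p}$.

\subsection{$\epsilon$-Machine and q-Machine}

Throughout, the process is stationary with finite alphabet $\Abet$. Its \eM\ has
finitely many recurrent causal states $\sigma_i$, with stationary probabilities
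$\pi_i>0$. Each state assigns a distribution $P_i$ to the future $X_{0:\infty}$,
and distinct states assign distinct distributions. The machine is unifilar: a
word $w$ with $\Pr(w|i)>0$ leads from state $i$ to a single state $i\cdot w$. A
word \emph{merges} a set of states if it is allowed from each of them and leads
them all to the same state.

The limiting overlaps of the q-machine's signal states are \cite{Riec16}:
\begin{align}
c_{ij}=\lim_{L\to\infty}\sum_{\substack{w\in\Abet^L\\ w\text{ merges }i,j}}
\sqrt{\Pr(w|i)\Pr(w|j)}
=\bra{(\sigma_i,\sigma_j)}(I-\zeta)^{-1}\ket{\synk}~.
\label{eq:overlap}
\end{align}
Here $\zeta$ is the transition matrix of the QPMM, whose states are the pairs
that some word merges, together with a sink that is entered upon merging. Other
pairs have $c_{ij}=0$, and $c_{ii}=1$. The q-machine's cost is
$C_q(\infty)=S(G)$, where $G_{ij}=\sqrt{\pi_i\pi_j}\,c_{ij}$ is its Gram matrix.

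\subsection{General Models and Codes}

\begin{Def}
A \emph{quantum model} consists of density operators $\tau_i$ on a separable
Hilbert space and one measurement, with futures as outcomes, that yields the
distribution $P_i$ on each $\tau_i$. Its \emph{memory} is $S(\rho)$, where
$\rho=\sum_i\pi_i\tau_i$.
\end{Def}

This includes every stationary quantum generator, unifilar or not. Indeed,
suppose an instrument $\{\mathcal{E}_x\}$ with stationary state $\rho$ generates
the process. Assigning $\mathcal{E}_w(\rho)$ to the pasts that end in $w$ defines
an operator-valued measure on pasts. Take $\pi_i\tau_i$ to be its value on the
causal state $\sigma_i$, and measure by running the generator.

\begin{Def}
An \emph{$(n,K)$ code} assigns a density operator on $\mathbb{C}^K$ to each list
$\mathbf{i}=(i_1,\ldots,i_n)$ of causal states, and specifies one measurement
whose outcomes are $n$ futures. If $Q_{\mathbf{i}}$ is the resulting
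distribution, the code's \emph{fidelity} is:
\begin{align*}
\mathcal{F}=\sum_{\mathbf{i}}\pi_{i_1}\cdots\pi_{i_n}
\int\sqrt{dQ_{\mathbf{i}}\;d(P_{i_1}\times\cdots\times P_{i_n})}~.
\end{align*}
The \emph{optimal rate} is the infimum of $\limsup n^{-1}\log K$ over sequences
of codes with $n\to\infty$ and $\mathcal{F}\to1$.
\end{Def}

The message is all that Alice and Bob share: there is no common randomness and no
prior entanglement. With free common randomness the problem is a different one;
see Ref.~\cite{Poll26}.

\section{Reversing the Sink}

\begin{Def}
An \eM\ is \emph{pairwise} if no word merges three distinct states. Its
\emph{merger multigraph} has the causal states as vertices. Between $i<j$ it has
one edge for each distinct value of $\Pr(w|i)/\Pr(w|j)$ among the words $w$ that
merge $i$ and $j$.
\end{Def}

Two states are therefore adjacent exactly when they form a pair-state of the
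QPMM. The multigraph describes what the future reveals about the present. Let
$f_i$ be the posterior probability of $\sigma_i$ at time zero, given
$X_{0:\infty}$.

\begin{Lem}
\label{lem:posterior}
For every finite \eM, $G_{ij}=\Ex\sqrt{f_if_j}$. Almost surely, any two states
with positive posterior are merged by a prefix of the future.
\end{Lem}

\begin{proof}
See App.~\ref{app:posterior}. The first statement is the known identity between
q-machine overlaps and fidelities of futures \cite{Bind18}.
\end{proof}

Once $w$ has merged $i$ and $j$, their posterior odds stay at
$\pi_i\Pr(w|i)/\pi_j\Pr(w|j)$. For a pairwise machine, then, the vector $f$
almost surely has at most two nonzero entries. Each of its values is either a
point mass or corresponds to an edge of the merger multigraph.

Now negate the weight of every QPMM edge that enters the sink. Each path to the
sink uses exactly one such edge, so Eq.~\eqref{eq:overlap} turns into $-c_{ij}$
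for all $i\neq j$. With $D_\pi=\diag(\pi_i)$, the Gram matrix and the cost
become:
\begin{align}
G^-=2D_\pi-G
\qquad\text{and}\qquad
C_q^-=S(G^-)~.
\label{eq:reversed}
\end{align}

\begin{Prop}
\label{prop:generator}
Every pairwise \eM\ has a stationary quantum generator with pure signal states
$\ket{\eta_i^-}$, one for each causal state, whose Gram matrix is $G^-$.
\end{Prop}

\begin{proof}
Let $v$ be the random vector $(\sqrt{f_i})_i$, with its second nonzero entry
negated if it has one. By Lemma~\ref{lem:posterior}, $\Ex\,vv^\top=G^-$. Hence
there are unit vectors with $\braket{\eta_i^-|\eta_j^-}=-c_{ij}$ for $i\neq j$.
Set $s(i,x)=-1$ if the symbol $x$ merges $i$ with a state of smaller index, and
$s(i,x)=1$ otherwise. We claim that:
\begin{align*}
\ket{\eta_i^-}\mapsto\sum_{x}s(i,x)\sqrt{\Pr(x|i)}\,\ket{x}\ket{\eta^-_{i\cdot x}}
\end{align*}
preserves inner products. Norms are clearly preserved. For $i\neq j$, compare
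term by term with:
\begin{align*}
c_{ij}=\sum_x\sqrt{\Pr(x|i)\Pr(x|j)}\;c_{i\cdot x,\,j\cdot x}~.
\end{align*}
If $x$ merges $i$ and $j$, no third state joins them, so $s(i,x)s(j,x)=-1$.
Suppose instead that $i\cdot x\neq j\cdot x$ and $c_{i\cdot x,\,j\cdot x}>0$, and
let $w$ merge these two successors. Then $x$ merges neither $i$ nor $j$ with a
third state, since otherwise $xw$ would merge three. Both signs are thus $+1$,
and the successors' overlap is negated. Every nonzero term changes sign, which
proves the claim.

The map extends to an isometry. Applying it repeatedly and reading $x$ generates
the process, with stationary state $\sum_i\pi_i\ket{\eta_i^-}\bra{\eta_i^-}$.
This state has the same nonzero spectrum as $G^-$.
\end{proof}

We call this generator the \emph{sign-reversed q-machine}. It belongs to the
phase-enhanced family of Liu et al.~\cite{Liu19}, who found a relative phase of
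$\pi$ to be best for a three-state quasi-cycle. That process is pairwise, and its
merger multigraph is a triangle.

\section{Minimal Quantum Memory}

\begin{The}
\label{thm:memory}
For a finite pairwise \eM, the minimal memory over all quantum models is
$C_q^-$, and the sign-reversed q-machine attains it. Moreover,
$C_q(\infty)=C_q^-$ if and only if the merger multigraph is bipartite.
\end{The}

The proof recasts a model as a block matrix. We first fix the terms.

\begin{Def}
A finite block matrix $T=[T_{iy}]$ is \emph{pairwise} if each block column has
at most two nonzero blocks. Its \emph{multigraph} has the block rows as vertices
and one edge for each column with two nonzero blocks. Its \emph{signed
compression} $M_p(T)$ is the real matrix of norms $\|T_{iy}\|_p$, with the second
nonzero entry of each column negated.
\end{Def}

\begin{Lem}
\label{lem:det}
If $T$ is pairwise and $M=M_2(T)$, then
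$\det(I+tTT^\dagger)\geq\det(I+tMM^\top)$ for all $t\geq0$.
\end{Lem}

For scalar blocks this follows from Ostrowski's determinant comparison
\cite{Ostr37}. The expansion below is a vector-valued form of Forman's expansion
of a twisted graph Laplacian \cite{Form93}.

\begin{proof}
Write $TT^\dagger=\sum_yT_yT_y^\dagger$, where $T_y$ is block column $y$. Suppose
its nonzero blocks lie in rows $i$ and $j$. The Hermitian matrix:
\begin{align*}
M_{jy}^2\,T_{iy}^\dagger T_{iy}-M_{iy}^2\,T_{jy}^\dagger T_{jy}
\end{align*}
is traceless, so it has zero diagonal in some orthonormal basis $\{e_k\}$. The
two components of each $T_ye_k$ then have norms in the ratio
$|M_{iy}|:|M_{jy}|$. After rescaling, $T_yT_y^\dagger$ is a convex combination of
matrices $\xi_y\xi_y^\dagger$, where the vector $\xi_y=\bigoplus_i\xi_{iy}$ has
$\|\xi_{iy}\|=|M_{iy}|$. The same holds trivially for a column with one nonzero
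block. Since $\ln\det$ is concave, we may assume that every column is such a
vector.

In that case:
\begin{align*}
\det(I+tTT^\dagger)=\sum_Jt^{|J|}\Bigl\|\bigwedge_{y\in J}\xi_y\Bigr\|^2~,
\end{align*}
with $J$ running over sets of columns. Let $\mathcal{H}_i$ be the space of block
row $i$. The exterior power of $\bigoplus_i\mathcal{H}_i$ contains mutually
orthogonal copies of $\bigotimes_{i\in R}\mathcal{H}_i$, one for each set $R$ of
$|J|$ rows. The component of the wedge product in this copy is:
\begin{align*}
\omega_{RJ}=\sum_{\beta}\sgn(\beta)\bigotimes_{i\in R}\xi_{i\beta(i)}~,
\end{align*}
where $\beta$ runs over the perfect matchings of the bipartite graph of nonzero
positions in $R\times J$. By the Cauchy--Binet formula it suffices to show that
$\|\omega_{RJ}\|\geq|\det M_{RJ}|$.

Both sides vanish if there is no perfect matching. Otherwise both factor over the
graph's connected components. A component with $k$ columns has $2k$ vertices and
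at most $2k$ edges. It thus has at most one cycle and at most two perfect
matchings. With one matching, the two sides agree. With two, let $w_1$ and $w_2$
be the products of $|M_{iy}|$ along them. The triangle inequality bounds the left
side below by $|w_1-w_2|$. The matchings differ on a cycle through, say, $\ell$
columns. In $\det M_{RJ}$ their relative sign is $(-1)^{\ell-1}$ from the
permutation times $(-1)^\ell$ from the entries. So the right side equals
$|w_1-w_2|$.
\end{proof}

Determinants control entropies through the following identities, valid for
$x\geq0$ with constants $a_\alpha>0$:
\begin{align}
-x\ln x&=\int_0^\infty\bigl[\ln(1+tx)-x\ln(1+t)\bigr]\frac{dt}{t^2}~,
\label{eq:intS}\\
x^\alpha&=a_\alpha\int_0^\infty\ln(1+tx)\,\frac{dt}{t^{1+\alpha}}
&&(0<\alpha<1)~,
\label{eq:intlow}\\
x^\alpha&=a_\alpha\int_0^\infty\bigl[tx-\ln(1+tx)\bigr]\frac{dt}{t^{1+\alpha}}
&&(1<\alpha<2)~.
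\label{eq:inthigh}
\end{align}

\begin{proof}[Proof of Thm.~\ref{thm:memory}]
The posterior $f$ takes countably many values. For each pair of states, list the
values supported on exactly that pair, keep the first $k$, and lump the rest into
one. Keep the point masses as well. This defines a finite-valued function $Y_k$
of the future, which we extend arbitrarily to null futures. Let $P_k(i,y)$ be the
joint distribution of the causal state and $Y_k$. Let $M^{(k)}$ be the signed
compression of the scalar matrix $[\sqrt{P_k(i,y)}]$. The lumped probability
tends to zero, so Lemma~\ref{lem:posterior} gives:
\begin{align}
M^{(k)}M^{(k)\top}\longrightarrow G^-~.
\label{eq:approx}
\end{align}

Given a model, let $\{E_y\}$ be its measurement followed by $Y_k$, and set:
\begin{align}
T_{iy}=\sqrt{\pi_i\tau_i}\,\sqrt{E_y}~.
\label{eq:blocks}
\end{align}
Then $\|T_{iy}\|_2^2=P_k(i,y)$. Since $\sum_yE_y=I$, the operator $TT^\dagger$
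has the same nonzero spectrum as $\rho$. Lemma~\ref{lem:det} yields
$\det(I+t\rho)\geq\det(I+tM^{(k)}M^{(k)\top})$. In infinite dimension, first cut
each block row and column down by a finite-rank projection. This does not raise
any singular value, and the block norms converge as the projections increase to
the identity.

Letting $k\to\infty$ gives $\det(I+t\rho)\geq\det(I+tG^-)$. Both operators have
unit trace, so summing Eq.~\eqref{eq:intS} over eigenvalues gives
$S(\rho)\geq S(G^-)$. Proposition~\ref{prop:generator} attains this bound.

For the last claim, fix $t>0$ and put
$B=t(I+tD_\pi)^{-1/2}(G-D_\pi)(I+tD_\pi)^{-1/2}$. Both $I+B$ and $I-B$ are
positive definite, so:
\begin{align*}
\ln\det(I+tG)-\ln\det(I+tG^-)=2\sum_{m\text{ odd}}\frac{\tr B^m}{m}~.
\end{align*}
The entries of $B$ are positive on adjacent pairs and zero elsewhere. The sum
therefore vanishes if the multigraph has no odd cycle and is positive otherwise.
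Equation~\eqref{eq:intS} completes the proof.
\end{proof}

\section{Norm Compression}

The preceding argument does not extend to many copies, because a product of
pairwise machines is generally not pairwise. To treat the copies one at a time,
we need an inequality that uses the same norm for a matrix and for its blocks.

\begin{The}
\label{thm:compression}
Let $T$ be a pairwise block matrix. Suppose that either:
\begin{enumerate}
\item[(a)] $T$ has two block rows, and $1\leq p\leq\infty$; or
\item[(b)] each component of $T$'s multigraph has at most one cycle, and
$1\leq p\leq4$.
\end{enumerate}
Then $\|T\|_p\geq\|M_p(T)\|_p$ for $p\leq2$, and $\|T\|_p\leq\|M_p(T)\|_p$ for
$p\geq2$.
\end{The}

\begin{proof}
See Apps.~\ref{app:convex}, \ref{app:scalar}, and~\ref{app:tworow}.
\end{proof}

Two parallel edges count as a cycle. With two rows, the signs in $M_p(T)$ can be
removed by negating a row and some columns, so part (a) is exactly Audenaert's
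conjecture \cite{Aude08}. He proved it for $p\geq4$ and for several special forms
of the blocks. He also showed that the range $p\leq2$ implies the range $p\geq2$,
and explained why duality does not give the converse. King \cite{King03} had
treated positive semidefinite $2\times2$ block matrices, and King and Nathanson
\cite{King04} $2\times2$ arrays of diagonal blocks. More recently, Fang
\cite{Fang26} obtained a triangular $2\times2$ case. The conjecture contains
Hanner's inequality for matrices, which Hein\"avaara \cite{Hein25} proved.

In part (b) an upper limit on $p$ is necessary. For a triangle of scalars, all
plus signs give a larger value of $\tr(TT^\dagger)^3$ than the signed compression
does.

The proof has three steps. A maximum principle shows that the positive
semidefinite extremizers of a weighted Schatten inequality form a convex set,
after a power is taken. With only one cycle, a change of bases leaves a single
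unitary, and averaging over its symmetries reduces the blocks to scalars.
Finally, a two-row matrix is split into two parts of two columns each, in such a
way that one part may be treated as a single block without loss.

\section{Collective Codes}

Call a multigraph \emph{thin} if each component has at most two vertices or at
most one cycle.

\begin{Prop}
\label{prop:tensor}
Let $M$ be the signed compression of a pairwise scalar matrix with thin
multigraph, and let $2\leq p\leq4$. If a block matrix obeys
$\|T_{\mathbf{i}\mathbf{y}}\|_p\leq\prod_{k=1}^n|M_{i_ky_k}|$ for all
$\mathbf{i}$ and $\mathbf{y}$, then $\|T\|_p\leq\|M\|_p^n$. If $M$ has two rows,
this holds for all $p\geq2$.
\end{Prop}

\begin{proof}
Let $n=1$. The convex function $\|T\|_p$ attains its maximum on the given product
of balls at an extreme point, where every constraint is tight. Since $\|T\|_p^p$
adds over components, Thm.~\ref{thm:compression} gives the bound. For $n>1$,
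group the blocks by $(i_1,y_1)$. By induction, the resulting large blocks have
norms at most $|M_{i_1y_1}|\,\|M\|_p^{n-1}$. Now apply the case $n=1$.
\end{proof}

\begin{The}
\label{thm:rate}
Consider a finite pairwise \eM\ with thin merger multigraph. Every quantum model
of $n$ independent copies of the process has memory at least $nC_q^-$. For
$1<\alpha\leq2$, every $(n,K)$ code obeys:
\begin{align}
\log\mathcal{F}^2\leq-\frac{\alpha-1}{\alpha}\bigl[nS_\alpha(G^-)-\log K\bigr]~.
\label{eq:converse}
\end{align}
The optimal rate is $C_q^-$, and at any smaller rate the fidelity decays
exponentially in $n$.
\end{The}

\begin{proof}
Fix $k\geq2$ and put $M=M^{(k)}$, $P=P_k^{\otimes n}$, and $p=2\alpha$. The
multigraph of $M$ is thin. Given a code, apply $Y_k$ to each of Bob's futures and
form a block matrix $\Phi$ as in Eq.~\eqref{eq:blocks}. It has rank at most $K$,
and $Q(\mathbf{i},\mathbf{y})=\|\Phi_{\mathbf{i}\mathbf{y}}\|_2^2$ is the joint
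distribution that the code produces. Define:
\begin{align*}
T_{\mathbf{i}\mathbf{y}}
=\sqrt{P(\mathbf{i},\mathbf{y})/Q(\mathbf{i},\mathbf{y})}\;
\Phi_{\mathbf{i}\mathbf{y}}~,
\end{align*}
with $T_{\mathbf{i}\mathbf{y}}=0$ where $Q$ vanishes. Since
$\|T_{\mathbf{i}\mathbf{y}}\|_p\leq\|T_{\mathbf{i}\mathbf{y}}\|_2
\leq\sqrt{P(\mathbf{i},\mathbf{y})}$, Prop.~\ref{prop:tensor} applies.
Coarse-graining does not lower the fidelity. With $1/p+1/p'=1$ and
$\|\Phi\|_2=1$, H\"older's inequality therefore gives:
\begin{align*}
\mathcal{F}\leq\sum_{\mathbf{i},\mathbf{y}}\sqrt{PQ}
=\tr\Phi^\dagger T\leq\|\Phi\|_{p'}\|T\|_p\leq K^{1/2-1/p}\,\|M\|_p^n~.
\end{align*}
Letting $k\to\infty$ and using Eq.~\eqref{eq:approx} yields
Eq.~\eqref{eq:converse}. As $\alpha\downarrow1$ we have $S_\alpha(G^-)\to C_q^-$,
so the fidelity decays exponentially at every rate below $C_q^-$. Schumacher
compression \cite{Schu95} of the states $\ket{\eta_i^-}$ achieves every rate above
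it.

For an exact model, $Q=P$ and $T=\Phi$. Hence
$\tr\rho^\alpha=\|T\|_p^p\leq\|M\|_p^{np}$, with finite-rank truncation if the
dimension is infinite. This gives $S(\rho)\geq S_\alpha(\rho)\geq nS_\alpha(G^-)$,
and we let $\alpha\downarrow1$.
\end{proof}

An \eM\ with two causal states is automatically pairwise, and its merger
multigraph is thin and bipartite. For every such process, whatever its alphabet
and cryptic order, the closed form $C_q(\infty)$ of Ref.~\cite{Riec16} is
therefore the exact quantum communication cost.

The two-state result extends to noncommuting signals. Let $\rho_0$ and $\rho_1$
be finite-dimensional states with probabilities $\pi_0$ and $\pi_1$. Put
$F=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$ and:
\begin{align*}
G_F=\begin{bmatrix}\pi_0&\sqrt{\pi_0\pi_1}\,F\\
\sqrt{\pi_0\pi_1}\,F&\pi_1\end{bmatrix}~.
\end{align*}
In unassisted visible compression, Alice knows the $n$ labels and sends a state on
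$\mathbb{C}^K$. Bob applies a channel, and $\mathcal{F}$ is the mean root fidelity
of his output with the product signal.

\begin{Cor}
\label{cor:visible}
The optimal unassisted visible compression rate of two finite-dimensional mixed
states is:
\begin{align*}
S(G_F)=H_2\!\left(\frac{1-\sqrt{1-4\pi_0\pi_1(1-F^2)}}{2}\right)~.
\end{align*}
Equation~\eqref{eq:converse} holds with $G_F$ in place of $G^-$, for all
$\alpha>1$.
\end{Cor}

\begin{proof}
Uhlmann's theorem \cite{Uhlm76} supplies purifications with overlap $F$.
Compressing these achieves $S(G_F)$, as in Refs.~\cite{Horo00,Barn01}. For the
converse, Fuchs and Caves \cite{Fuch95} showed that some projective measurement
has outcome distributions with $\sum_y\sqrt{P(y|0)P(y|1)}=F$. Thus
$M_{iy}=\sqrt{\pi_iP(y|i)}$ satisfies $MM^\top=G_F$. Measure each of Bob's outputs
in this way, which does not lower the fidelity, and repeat the proof of
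Thm.~\ref{thm:rate}.
\end{proof}

For general ensembles, Ref.~\cite{Bagh22} gives a strong-converse bound in terms
of a regularized R\'enyi quantity. For two signals the regularization can now be
removed. Let $E_P^{(\alpha)}$ be the infimum of the entanglement entropy
$S_\alpha$ over purifications of a bipartite state, so that $\alpha=1$ gives the
entanglement of purification. Keep the matrix $M$ from the last proof.

\begin{Cor}
\label{cor:eop}
Let $\omega=\sum_{i=0}^1\pi_i\ket{i}\bra{i}\otimes\rho_i$, and let $\tau$ be any
finite-dimensional bipartite state. For every $1\leq\alpha<\infty$:
\begin{align*}
E_P^{(\alpha)}(\omega\otimes\tau)=S_\alpha(G_F)+E_P^{(\alpha)}(\tau)~.
\end{align*}
The same holds for $1/2\leq\alpha<1$ if $G_F$ is invertible and
$G_F^{\alpha-1}M$ has no negative entry.
\end{Cor}

\begin{proof}
Product purifications give the upper bound. Conversely, let $T$ be the
coefficient matrix of a purification $\Psi$ of $\omega\otimes\tau$, partitioned by
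$i$ and by the outcome $y$. Each nonzero block is $M_{iy}$ times the coefficient
matrix of a purification $\Psi_{iy}$ of $\tau$. For $\alpha>1$,
Prop.~\ref{prop:tensor} gives:
\begin{align}
S_\alpha(\Psi)\geq S_\alpha(G_F)+\min_{i,y}S_\alpha(\Psi_{iy})~.
\label{eq:chain}
\end{align}
Letting $\alpha\downarrow1$ at fixed $\Psi$ covers $\alpha=1$.

For $\alpha<1$, put $p=2\alpha$ and let $\nu$ be the least $p$-norm among the
coefficient matrices of the $\Psi_{iy}$. The matrix $M'$ of block norms of $T$
dominates $\nu M$ entrywise. The gradient of the convex function $\|\cdot\|_p^p$
at $\nu M$ is a positive multiple of $G_F^{\alpha-1}M$. Hence
$\|T\|_p\geq\|M'\|_p\geq\nu\|M\|_p$, which is again Eq.~\eqref{eq:chain}.
\end{proof}

This proves the conjecture of Ref.~\cite{Nega26}. That work also gives
counterexamples at each $\alpha<1$, so some condition is needed there. Ours holds
for all $\alpha$ close enough to $1$ whenever $M$ has rank two and positive
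entries.

\section{Conclusion}

The QPMM was introduced to evaluate one quantum encoding. For pairwise \eMs\ it
also determines the best one. Reversing the sign at its sink gives the minimal
memory over all quantum models, and the q-machine falls short of that minimum
exactly when the merging pairs contain an odd cycle. When the merger multigraph
is also thin, neither joint encoding nor a small error lowers the cost. For these
processes, any gap between $C_q^-$ and the excess entropy is a limit on
unassisted quantum communication itself.

Two questions remain. First, we have not proved that $C_q^-$ is the collective
rate for every pairwise machine. This would follow if
Thm.~\ref{thm:compression}(b) held for all multigraphs and $p$ slightly above
$2$. Our proof does not reach that case, since several cycles leave unitaries
that need not commute. Second, what happens when three states merge? Their three
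amplitudes cannot all have opposite signs, and $G^-$ need not even be positive
semidefinite. The $(R\text{--}k)$-Golden Mean processes of Ref.~\cite{Riec16} with
$k\geq2$ have such mergers and lie outside our theorems.

\appendix

\section{Overlaps and Posteriors}
\label{app:posterior}

\begin{proof}[Proof of Lemma~\ref{lem:posterior}]
For $i\neq j$, let $u_L(i,j)$ be the sum of $\sqrt{\Pr(w|i)\Pr(w|j)}$ over the
length-$L$ words that do not merge $i$ and $j$. Let $u_L$ be its maximum over
pairs. Paths that have merged stay merged, so $u_{L+L'}\leq u_Lu_{L'}$. For some
$L$, all states have distinct distributions of length-$L$ words, and then
$u_L<1$. Hence $u_L\to0$.

Let $f_i^{(L)}$ be the posterior given $X_{0:L}$. By martingale convergence,
$f_i^{(L)}\to f_i$ almost surely. Also:
\begin{align*}
\Ex\sqrt{f_i^{(L)}f_j^{(L)}}
=\sqrt{\pi_i\pi_j}\sum_{w\in\Abet^L}\sqrt{\Pr(w|i)\Pr(w|j)}~.
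\end{align*}
The nonmerging words contribute at most $u_L$, so in the limit
$\Ex\sqrt{f_if_j}=G_{ij}$. Finally, concavity of the geometric mean gives:
\begin{align*}
\Ex\bigl[\sqrt{f_if_j}\;;\ X_{0:L}\text{ does not merge }i,j\bigr]\leq u_L~.
\end{align*}
So $f_if_j=0$ almost surely on the event that no prefix merges $i$ and $j$.
\end{proof}

\section{Convexity of the Extremizers}
\label{app:convex}

In this appendix and the next two, fix $p\in(1,2)\cup(2,4)$ and put:
\begin{align*}
\alpha=p/2~,\qquad\kappa=\sgn(p-2)~,\qquad\gamma=\min\{1,2/p\}~.
\end{align*}
Theorem~\ref{thm:compression} then reads
$\kappa\|T\|_p^p\leq\kappa\|M_p(T)\|_p^p$. The cases $p=1,2,4$ follow by
continuity, and part (a) for $p>4$ is proved in Ref.~\cite[Sec.~4.4]{Aude08}.

Let $Z=(Z_e)$ range over finite tuples of complex square matrices of fixed sizes.
Sums, adjoints, powers, and positivity are understood componentwise.

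\begin{Lem}
\label{lem:convex}
Let $\Lambda$ be a complex-linear map from tuples to rectangular matrices, and let
$w_e$ be real numbers. Suppose that:
\begin{align*}
\psi(Z)=\|\Lambda Z\|_p^p-\sum_ew_e\|Z_e\|_p^p
\end{align*}
satisfies $\kappa\psi(Z)\leq0$ for all $Z$. Then
$\{A\geq0:\psi(A^\gamma)=0\}$ is a convex cone.
\end{Lem}

Continuing trace functions to complex matrices is an idea of Epstein
\cite{Epst73}, and the subharmonicity of spectral functions goes back to Vesentini
\cite{Vese68}. The argument below was suggested by Hein\"avaara's use of the
nonreal eigenvalues of a matrix pencil \cite{Hein25}, though it does not use his
theorem.

\begin{proof}
The set is closed under positive scaling. Let $A$ and $B$ belong to it. We show
that $A+B$ does too.

\emph{An analytic family.} On the strip $|\im z|\leq\pi/2$, write $s=\re z$ and
define:
\begin{align*}
A(z)=e^zA+e^{-z}B
\qquad\text{and}\qquad
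Z(z)=A(z)^\gamma~.
\end{align*}
The Hermitian part of $A(z)$ is $\cos(\im z)(e^sA+e^{-s}B)\geq0$. For
$\gamma<1$, the power of a matrix $Y$ with positive semidefinite Hermitian part
is:
\begin{align*}
Y^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty t^{\gamma-1}\,Y(t+Y)^{-1}dt~.
\end{align*}
Since $\|(t+Y)^{-1}\|\leq1/t$, replacing $Y$ by another such matrix $Y'$ changes
$Y(t+Y)^{-1}$ by at most $\min\{2,\|Y-Y'\|/t\}$ in operator norm. Therefore:
\begin{align}
\|Y^\gamma-Y'^\gamma\|\leq C_\gamma\|Y-Y'\|^\gamma~.
\label{eq:holder}
\end{align}
It follows that $Z(z)$ is continuous on the strip, and the integral shows that it
is holomorphic inside. The same is then true of:
\begin{align*}
W(z)=\begin{bmatrix}0&\Lambda Z(z)\\
\bigl(\Lambda(Z(z)^\dagger)\bigr)^\dagger&0\end{bmatrix}~,
\end{align*}
which is complex-linear in $Z(z)$. When $Z(z)$ is Hermitian, so is $W(z)$, and its
nonzero eigenvalues are plus and minus the singular values of $\Lambda Z(z)$.

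\emph{A superharmonic function.} Define an even, continuous function on
$\mathbb{C}$ by:
\begin{align*}
u(\pm re^{i\theta})=r^p\cos p\theta~,\qquad r\geq0~,\quad|\theta|\leq\pi/2~.
\end{align*}
It is harmonic off the imaginary axis. Near $\theta=\pi/2$, its two harmonic
pieces differ by:
\begin{align*}
r^p\cos p\theta-r^p\cos p(\pi-\theta)
=2r^p\sin\frac{p\pi}{2}\,\sin p\Bigl(\frac\pi2-\theta\Bigr)~.
\end{align*}
So $u$ is locally the smaller piece if $2<p<4$ and the larger if $1<p<2$. Hence
$\kappa u$ is superharmonic, the origin being removable. With $\lambda_j$
denoting eigenvalues, and with principal powers, set:
\begin{align*}
v(z)=\frac12\sum_ju\bigl(\lambda_j(W(z))\bigr)
-\sum_ew_e\re\tr A_e(z)^{\gamma p}~.
\end{align*}
This function is continuous, and $v(0)=\psi((A+B)^\gamma)$.

Off a discrete set, the eigenvalues of $W(z)$ are locally holomorphic
\cite[Ch.~II]{Kato95}. So $\kappa$ times the first sum is superharmonic there, and
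by continuity it is superharmonic throughout the open strip. The second sum is
harmonic in the open strip. Indeed, $A_e(z)$ vanishes on $\ker(A_e+B_e)$, and on
the orthogonal complement its spectrum lies in the open right half-plane. Thus
$\kappa v$ is superharmonic.

\emph{Boundary values.} On $\im z=\pm\pi/2$ we have $A(z)=\pm iH$, where
$H=e^sA-e^{-s}B$ is Hermitian. If $p<2$, then $\gamma=1$ and:
\begin{align*}
v(z)=\cos(p\pi/2)\,\psi(H)\leq0~.
\end{align*}
If $p>2$, then $\gamma p=2$. Since $A_e(z)$ is normal,
$-\tr A_e(z)^2=\tr H_e^2=\|Z_e(z)\|_p^p$. Weyl's inequality between eigenvalues
and singular values \cite[Ch.~II]{Bhat97}, followed by the hypothesis on $\psi$,
gives:
\begin{align*}
\frac12\sum_j|\lambda_j(W)|^p
\leq\frac12\bigl(\|\Lambda Z\|_p^p+\|\Lambda(Z^\dagger)\|_p^p\bigr)
\leq\sum_ew_e\|Z_e\|_p^p~.
\end{align*}
As $u(\lambda)\geq-|\lambda|^p$, we obtain $v(z)\geq0$. In both cases,
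$\kappa v\geq0$ on the boundary.

\emph{Growth.} Let $s\to+\infty$. By Eq.~\eqref{eq:holder}, or trivially if
$\gamma=1$:
\begin{align*}
Z(z)=e^{\gamma z}A^\gamma+O(e^{-\gamma s})~,
\end{align*}
uniformly across the strip. So $W(z)$ lies within $O(e^{-\gamma s})$ of
$e^{\gamma z}$ times a fixed Hermitian matrix. The eigenvalues of any $m\times m$
matrix can be matched with those of a normal matrix to within $2m-1$ times the
norm of their difference \cite[Ch.~VI]{Bhat97}. On a disk of radius $r$, the
function $u$ has Lipschitz constant $pr^{p-1}$. For real $\lambda$ we have
$u(e^{\gamma z}\lambda)=|\lambda|^p\re e^{\gamma pz}$. The same matching applies
to $A_e(z)$, where it gives an error $O(e^{(\gamma p-2)s})=O(1)$. Altogether:
\begin{align*}
v(z)=\psi(A^\gamma)\re e^{\gamma pz}+O\bigl(1+e^{\gamma(p-2)s}\bigr)~.
\end{align*}
The leading term vanishes, and $\gamma(p-2)<1$ because $p<4$. The end
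$s\to-\infty$ is the same, with $B$ in place of $A$. Hence
$v(z)=O(e^{a|s|})$ for some $0\leq a<1$.

Choose $a<a'<1$ and $\delta>0$. The superharmonic function
$\kappa v(z)+\delta\re\cosh a'z$ is nonnegative on the boundary and tends to
$+\infty$ at both ends of the strip. By the minimum principle it is nonnegative at
$z=0$. Letting $\delta\to0$ gives $\kappa\psi((A+B)^\gamma)\geq0$, and so
$\psi((A+B)^\gamma)=0$.
\end{proof}

\section{Reduction to Scalars}
\label{app:scalar}

Fix a set of positions $e=(i,y)$, at most two in each column, whose multigraph has
at most one cycle per component. A \emph{configuration of size $d$} assigns a
$d\times d$ matrix $Z_e$ to each position. We assemble it into a block matrix
$T(Z)$ in one of two ways.
\begin{enumerate}
\item[(i)] Place $Z_e$ at position $e$, negating the second block in each column.
\item[(ii)] When there are two rows, place $Z_e$ at position $e$ without signs,
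and append a \emph{free block} $(b\otimes I_d)Z_0$ that spans both rows. Here $b$
is a fixed positive diagonal $2\times2$ matrix. The $2d\times2d$ matrix $Z_0$
counts as one more component of the configuration.
\end{enumerate}
Write $\mathcal{N}(Z)=\|T(Z)\|_p^p$ and $m(Z)=(\|Z_e\|_p^p)_e$.

\begin{Prop}
\label{prop:scalar}
In either setting, for every configuration $Z^*$ there is a positive semidefinite
configuration $Z$ of size one with $m(Z)=m(Z^*)$ and
$\kappa\mathcal{N}(Z)\geq\kappa\mathcal{N}(Z^*)$.
\end{Prop}

Padding with zeros makes all blocks of any $T$ square and of equal size. So
setting (i) of this proposition is Thm.~\ref{thm:compression}(b). It includes all
$2\times2$ block matrices.

\begin{proof}
Call $Z$ normalized if $\sum_em_e(Z)=1$. We may assume that $Z^*$ is normalized
and has size $d$.

\emph{Step 1: Size one.} Suppose first that $d=1$. In setting (i), replace each
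$Z_e^*$ by its modulus. This preserves $\tr TT^\dagger$, so Lemma~\ref{lem:det}
with Eqs.~\eqref{eq:intlow} and~\eqref{eq:inthigh} shows that $\kappa\mathcal{N}$
does not decrease. In setting (ii), do the same. In addition, conjugate
$Z_0^*Z_0^{*\dagger}$ by a diagonal unitary to make its entries nonnegative, and
take the positive square root as $Z_0$. The $2\times2$ matrix $TT^\dagger$ keeps
its diagonal, and its off-diagonal modulus does not decrease. Since
$\kappa x^\alpha$ is convex, $\kappa\mathcal{N}$ does not decrease either.

\emph{Step 2: Linear objectives.} Fix a real vector $c$. Let $\mu$ be the maximum
of $\kappa\mathcal{N}-c\cdot m$ over normalized configurations of size $d$. Then:
\begin{align*}
\psi(Z)=\mathcal{N}(Z)-\kappa\sum_e(c_e+\mu)\,m_e(Z)
\end{align*}
satisfies $\kappa\psi\leq0$ at size $d$, and by padding also at size one. We claim
that a nonzero configuration of size one has $\psi=0$.

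Take a maximizer. At each position write its block as $P_eU_e$, with $P_e\geq0$
and $U_e$ unitary. Multiplying block rows on the left and block columns on the
right by unitaries changes neither $\mathcal{N}$ nor $m$. The bipartite graph of
positions has at most one cycle per component. Working outward along a spanning
tree, we can therefore make $U_e=I$ at all but one position of each component.
Conjugating that whole component by one more unitary diagonalizes the remaining
$U_e$. The row unitaries commute with $b\otimes I_d$, and a last multiplication on
the right makes the free block's matrix $Z_0=P_0\geq0$.

Let $\Lambda Z$ be the matrix assembled from the blocks $Z_eU_e$ and from $Z_0$.
Lemma~\ref{lem:convex} applies to $\Lambda$, and its cone contains the nonzero
element $A=P^{1/\gamma}$. Let $\Sigma$ be a diagonal $d\times d$ matrix of signs.
It commutes with each $U_e$. So the cone is invariant under conjugating every
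$A_e$ by $\Sigma$ and $A_0$ by $I_2\otimes\Sigma$.

Averaging over $\Sigma$ gives an element $\bar A$ of the cone. It is nonzero,
since averaging preserves traces. Each $\bar A_e$ is diagonal, and $\bar A_0$ is a
direct sum of $2\times2$ matrices. Hence $\Lambda\bar A^\gamma$ is a direct sum of
$d$ matrices assembled from configurations of size one. Their values of
$\kappa\psi$ are nonpositive and sum to zero. All of them thus vanish, and at
least one of these configurations is nonzero. This proves the claim.

By Step 1, this configuration can be taken positive semidefinite. Applying
Lemma~\ref{lem:convex} once more, now at size one, shows that the $A\geq0$ with
$\psi(A^\gamma)=0$ form a nonzero convex cone.

\emph{Step 3: Prescribed norms.} Let $\mathcal{D}$ be the compact convex set of
positive semidefinite configurations of size one with $\sum_e\tr A_e=1$. For
$A\in\mathcal{D}$, let $Z_A$ be the normalized positive multiple of $A^\gamma$.
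Fix $R>0$. For $c$ in the cube $\|c\|_\infty\leq R$, define:
\begin{align*}
J(A,c)=\kappa\mathcal{N}(Z_A)-c\cdot\bigl(m(Z_A)-m(Z^*)\bigr)~.
\end{align*}
By Step 2, for each $c$ the maximizers in $A$ form a nonempty convex set, and the
maximum is at least $\kappa\mathcal{N}(Z^*)$. For each $A$, the minimizers in $c$
also form a nonempty convex set. Both correspondences have closed graphs, since
$J$ is continuous. Kakutani's fixed-point theorem \cite{Kaku41} gives a pair
$(A,c)$ in which $A$ maximizes and $c$ minimizes. For this pair:
\begin{align*}
\kappa\mathcal{N}(Z_A)-R\sum_e\bigl|m_e(Z_A)-m_e(Z^*)\bigr|
=J(A,c)\geq\kappa\mathcal{N}(Z^*)~.
\end{align*}
Let $R\to\infty$. Since $\mathcal{N}$ is bounded on normalized configurations, any
limit point of $Z_A$ has the required properties.
\end{proof}

\section{Two Rows}
\label{app:tworow}

We use one further published result. For a fixed matrix $B$, the function
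$W\mapsto\tr(B^\dagger W^rB)^{1/r}$ on positive semidefinite matrices is concave
for $0<r\leq1$ \cite{Epst73} and convex for $1\leq r\leq2$ \cite{Carl08}. Apply it
with $r=1/\alpha$ to $W\oplus C^\alpha$, where $C\geq0$ is fixed. It follows that
for any positive matrix $b$:
\begin{align}
\varphi(W)=\tr\bigl(bW^{1/\alpha}b+C\bigr)^\alpha
\label{eq:phi}
\end{align}
has the property that $\kappa\varphi$ is concave.

\begin{proof}[Proof of Thm.~\ref{thm:compression}(a)]
Let $T$ have two rows and $N$ block columns $T_y$. The case $N\leq2$ is covered by
part (b), so assume $N\geq3$. In this proof, $M$ is the unsigned matrix of block
norms, with columns $v_y$. Put $g_y=v_yv_y^\top$ and $G=\sum_yg_y$. We must show
that $\kappa\tr(TT^\dagger)^\alpha\leq\kappa\tr G^\alpha$.

\emph{Step 1: A curve of Gram matrices.} Suppose $G$ is invertible. For
$0<r\leq1$, set:
\begin{align*}
b_r=\diag(1,r)~,\qquad
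Y_r=\bigl(b_rG^{\alpha-1}b_r\bigr)^{1/(\alpha-1)}~,\qquad
G_r=b_rY_rb_r~.
\end{align*}
This continuous curve of positive definite matrices starts at $G_1=G$. We claim
that $\det G_r/(\tr G_r)^2\to0$ as $r\to0$. If $\alpha>1$, then $G_r$ tends to a
positive multiple of $\diag(1,0)$. If $\alpha<1$, put $k=1/(1-\alpha)>1$ and
$h=(G^{1-\alpha})_{22}$. Then $\det G_r=r^{2-2k}\det G$, and Jensen's inequality
gives $(G_r)_{22}\geq r^{2-2k}h^k$. The ratio is thus $O(r^{2k-2})$.

So $G_r/\tr G_r$ has a rank-one limit point $\xi\xi^\top$. We fix one, depending
only on $G$.

\emph{Step 2: General position.} Any positive matrix near $M$ is the matrix of
block norms of a block matrix near $T$. By continuity, we may assume that $M$ has
positive entries and that no two $v_y$ are parallel. Then $G$ is invertible.
Multiplying $M$ on the right by an orthogonal matrix near the identity preserves
$G$ and these two conditions. In this way we also arrange that no $v_y$ is
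parallel to $\xi$.

\emph{Step 3: Three columns.} The set $\{t_y\geq0:\sum_yt_yg_y=G\}$ is a compact
polytope containing $(1,\ldots,1)$. The convex function
$\kappa\tr(\sum_yt_yT_yT_y^\dagger)^\alpha$ attains its maximum at a vertex. There
the $g_y$ with $t_y>0$ are linearly independent, so there are at most three of
them. Replace $T_y$ by $\sqrt{t_y}\,T_y$, which preserves $G$. If at most two
columns remain, we are done. Otherwise, $G=g_1+g_2+g_3$ lies in the interior of
the cone $\mathcal{C}$ that $g_1,g_2,g_3$ generate in the three-dimensional space
of real symmetric $2\times2$ matrices.

\emph{Step 4: Splitting.} The only rank-one matrices in the closed cone
$\mathcal{C}$ are multiples of the $g_y$, so $\xi\xi^\top\notin\mathcal{C}$. The
curve $G_r$ must therefore meet the boundary of $\mathcal{C}$. Fix such an $r$,
and write $b=b_r$ and $Y=Y_r$. For a suitable $t>0$:
\begin{align*}
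tG_r=\sum_{y=1}^3\theta_yg_y~,\qquad\min_y\theta_y=0~,\qquad\max_y\theta_y=1~.
\end{align*}
Let $T'$ have columns $\sqrt{\theta_y}\,T_y$, and let $T''$ have columns
$\sqrt{1-\theta_y}\,T_y$. After deleting a zero column from each, both are
$2\times2$ block matrices. Moreover,
$TT^\dagger=T'T'^\dagger+T''T''^\dagger$. Their matrices of block norms have Gram
matrices $tG_r$ and $C=G-tG_r$.

Put $Z_0^*=(b^{-1}\otimes I)T'$ and $W_0=(tY)^\alpha$. The block norms of $Z_0^*$
have Gram matrix $tY$, so the $2\times2$ case gives:
\begin{align}
\kappa\|Z_0^*\|_p^p\leq\kappa\tr W_0~.
\label{eq:inner}
\end{align}
Now apply Prop.~\ref{prop:scalar} in setting (ii) to $[\,T'\ \ T''\,]$, with $T'$
as the free block. We obtain a $2\times2$ matrix $Z_0\geq0$ such that $W=Z_0^p$
satisfies:
\begin{align}
\tr W=\|Z_0^*\|_p^p
\qquad\text{and}\qquad
\kappa\tr(TT^\dagger)^\alpha\leq\kappa\varphi(W)~,
\label{eq:outer}
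\end{align}
with $\varphi$ as in Eq.~\eqref{eq:phi}.

\emph{Step 5: The tangent plane.} We have $bW_0^{1/\alpha}b+C=G$, so
$\varphi(W_0)=\tr G^\alpha$. By construction, $bG^{\alpha-1}b=Y^{\alpha-1}$, which
commutes with $W_0$. The derivative of $\varphi$ at $W_0$ in a Hermitian direction
$\Delta$ is therefore:
\begin{align*}
\tr\bigl[Y^{\alpha-1}W_0^{1/\alpha-1}\Delta\bigr]=t^{1-\alpha}\tr\Delta~.
\end{align*}
Concavity of $\kappa\varphi$, together with Eqs.~\eqref{eq:inner}
and~\eqref{eq:outer}, now gives:
\begin{align*}
\kappa\tr(TT^\dagger)^\alpha
\leq\kappa\tr G^\alpha+t^{1-\alpha}\kappa\,(\tr W-\tr W_0)
\leq\kappa\tr G^\alpha~.
\end{align*}
This is the required inequality.
\end{proof}

\section{Examples}

\subsection{Two-State Processes}

Consider the binary Markov chain that changes symbol with probability $a$, where
$0<a<1/2$. This is the symmetric case of the Biased Coins Process
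\cite{Gu12,Riec16}. Its one overlap is $2\sqrt{a(1-a)}$. By Thm.~\ref{thm:rate},
the optimal rate is:
\begin{align*}
H_2\Bigl(\tfrac12-\sqrt{a(1-a)}\Bigr)~.
\end{align*}

Two states also allow infinite cryptic order. Let the symbol $0$ preserve the
state, let $1$ lead to state $A$, and let $2$ lead to state $B$. Let the emission
probabilities be $a_x>0$ from $A$ and $b_x>0$ from $B$, with $a_0\neq b_0$. The
merger multigraph then has infinitely many parallel edges. The optimal rate is
$S(G)$, with:
\begin{align*}
c_{AB}=\frac{\sqrt{a_1b_1}+\sqrt{a_2b_2}}{1-\sqrt{a_0b_0}}~.
\end{align*}

\subsection{Ring Process}

Take $N\geq3$ states, labeled modulo $N$. The symbol $0$ leads from $i$ to $i+1$.
States $N-1$ and $0$ may instead emit $1$, each with a probability strictly
between zero and one, and then go to state $0$. The QPMM is an $N$-cycle of
pair-states $(i,i+1)$ with one exit, like the head of the Lollipop QPMM in
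Ref.~\cite{Riec16}. The cryptic order is therefore infinite.

Every merging word begins with $0^k1$. This prefix is allowed from exactly two
states, which are neighbors and are determined by $k$ modulo $N$. Adding a full
lap multiplies both probabilities by the same factor. So the machine is pairwise,
and its merger multigraph is an $N$-cycle. The optimal rate is $C_q^-$ for every
$N$. The q-machine attains it for even $N$ and is strictly worse for odd $N$.

\subsection{Graph Processes}

Take any connected simple graph with $m\geq2$ edges, degrees $d_i$, and adjacency
matrix $\Gamma$. From vertex $i$, choose an incident edge uniformly, and then one
of its two endpoints uniformly. Emit both choices and move to that endpoint. Only
two states can emit a given symbol, so the machine is pairwise. Its merger
multigraph is the given graph. Here $\pi_i=d_i/2m$, and $c_{ij}=1/\sqrt{d_id_j}$
on edges. Hence:
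\begin{align*}
G=\frac{\diag(d_i)+\Gamma}{2m}
\qquad\text{and}\qquad
G^-=\frac{\diag(d_i)-\Gamma}{2m}~.
\end{align*}
By Thm.~\ref{thm:memory}, the minimal quantum memory is the entropy of the
unit-trace graph Laplacian, a quantity introduced in Ref.~\cite{Brau06}. For a
triangle, $C_\mu=\log3\approx1.58$ bits and $C_q(\infty)\approx1.25$ qubits. The
minimum is exactly one qubit, and by Thm.~\ref{thm:rate} no collective code
achieves a lower rate.

\end{document}
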